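# OPTIMAL DETERMINISTIC ITERATIONS WITH REAL INNER SOLVES OF ARBITRARY DEGREE FOR COMPLEX SYMMETRIC INDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Block preconditioners for a complex symmetric matrix $W+\mathbf iT$ of order $n$, with $W$ indefinite and $T$ positive definite, replace the Schur complement $T+WT^{-1}W$ by simpler real matrices. We determine the limits of this approach for deterministic methods that know $T$ and access $W$ only through products and exact real solves of order $n$. The worst case is taken over all symmetric indefinite $W$, without restriction on norm or sparsity. Suppose that the inner matrices are adaptively chosen real noncommutative polynomials in $W$ and $T$ of degrees $D_j\ge1$, with $\sum(D_j-1)\le L$. For the worst $T$ of condition number $\kappa$ and sufficiently large order, the best relative residual in the $T^{-1}$-norm is exactly $((\sqrt\kappa-1)/(\sqrt\kappa+1))^L$. A block iteration of degree two attains it. For quadratic inner matrices with leading term $WP^{-1}W$, we also find the optimal number of products and solves, up to absolute constants, for every $T$ and every family of positive definite matrices $P$. If $T$ is the five-point Laplacian and $P^{-1}$ has boundedly many nonzeros per row, halving the residual takes $n^{1/3}$ such operations, up to a logarithmic factor.

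**Keywords** Complex symmetric indefinite system, block preconditioner, optimal convergence factor, noncommutative polynomial, lower bound.

**MSC(2010)** 65F08, 65F10, 65Y20.

## 1. Introduction

Let $W\in\mathbb R^{n\times n}$ be symmetric indefinite and let $T\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD). The complex symmetric system $(W+\mathbf iT)(x-\mathbf iy)=g+\mathbf if$ can be written as

$$Az=b,\qquad A=T+\mathbf iW,\quad z=x+\mathbf iy,\quad b=f+\mathbf ig\ne0,\tag{1.1}$$

or in the real form

$$\mathcal A\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}T&-W\\W&T\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}.\tag{1.2}$$

Block elimination leads to $T+WT^{-1}W$, which is usually dense. When $W$ is also positive definite, this matrix can be avoided: real solves with $W+T$ give convergence factors that are bounded away from one independently of the problem [1, 3].

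For indefinite $W$, several methods use inner matrices that are quadratic in $W$. The HSS iteration [4] for (1.2) solves with $\alpha^2I+W^2$. With the usual choice of $\alpha$, its spectral radius is at most

$$\sigma(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

for every $W$, where $\kappa$ is the condition number of $T$. The NB preconditioner of Zhang and Dai [15] and the VHSS preconditioner of Shen and Shi [13] solve with $T+\frac1\alpha W^2$. Bao and Miao [5] introduced an SPD matrix $P$ and obtained

$$\mathcal P_{MNB}=\begin{bmatrix}\alpha P&-W\\W&T\end{bmatrix}\begin{bmatrix}I+\frac1\alpha P^{-1}T&0\\0&I\end{bmatrix},\tag{1.3}$$

whose inner matrix is $T+\frac1\alpha WP^{-1}W$. They proved convergence for all $W$ and left the best choice of $P$ and $\alpha$ open. Their experiments take $P=T/10$, which brings $WT^{-1}W$ back. The recent preconditioner of Makhdomi and Salkuyeh [9] needs solves with $T$ and $\alpha I+T$ only, but its spectral bounds depend on $\|W\|_2$.

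The question behind these constructions is whether some choice of real inner matrices, formed without $T^{-1}$, makes the indefinite case as easy as the definite one. If $W$ and $T$ commute, as they do in the test problem of [5], the answer is yes, because $A^{-1}=(T^2+W^2)^{-1}(T-\mathbf iW)$.

We answer the question without commutativity. We consider deterministic methods that access $W$ only through products and real solves of order $n$, and take the worst case over all symmetric indefinite $W$.

* For the worst $T$ of condition number $\kappa$ and large order, solves with real noncommutative polynomials in $W$ and $T$ of degrees $D_j\ge1$ cannot guarantee a relative residual in the $T^{-1}$-norm below $\sigma(\kappa)^{\sum(D_j-1)}$. The polynomials may be nonsymmetric or indefinite, they may be chosen adaptively, and any acceleration may be used. The bound is attained (Theorem 3.2).
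* For each individual $T$, the best possible cost with quadratic inner matrices of leading term $WP^{-1}W$ is determined, up to absolute constants, by the condition numbers of $P^{-1}T$ after outlying eigenvalues are removed (Theorem 4.1). For the five-point Laplacian, no sequence of matrices $P^{-1}$ with boundedly many nonzeros per row gives mesh-independent convergence uniformly in $W$ (Example 4.1).

The rate $\sigma(\kappa)$ itself is that of [4]. The new part is its optimality over all these methods. Lower bounds for linear systems are known for matrix-vector products [8, 11, 12], and there are related bounds for proximal oracles [14]. Those oracles do not include solves with general polynomials that mix two matrices. Dai, Lim and Ye [7] count the real inversions needed for an exact complex inverse, and allow the Schur complement to be formed. We use an adversary argument in the manner of Nemirovsky [11], and a convexity argument familiar from the S-procedure [6, 10]. The main new tool is the inertia estimate of Lemma 3.3.

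Section 2 gives the iteration that attains the bounds. Section 3 proves the lower bound for arbitrary degree. Section 4 treats the choice of $P$ and gives examples, and Section 5 contains some conclusions. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_T=\|T^{1/2}v\|$.

## 2. The proposed iteration

Let $P$ be SPD and let the eigenvalues of $P^{-1}T$ lie in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$. Put $\alpha=\sqrt{\mu_{\min}\mu_{\max}}$ and $\sigma=\sigma(\mu_{\max}/\mu_{\min})$. We keep the first factor of (1.3) and change the scaling:

$$\mathcal P=\frac1{1-\sigma^2}\begin{bmatrix}2T(\alpha P+T)^{-1}&0\\0&I\end{bmatrix}\begin{bmatrix}\alpha P&-W\\W&T\end{bmatrix}.$$

This turns the Cayley transform estimate of [4] into a residual bound for every step. We identify $x+\mathbf iy$ with $[x^\top,y^\top]^\top$.

**Method 2.1.** Starting from $z^{(0)}=0$, compute
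$$z^{(k+1)}=z^{(k)}+\mathcal P^{-1}(b-\mathcal Az^{(k)}),\qquad k=0,1,2,\dots.$$

**Theorem 2.1.** *For every symmetric $W$, the residuals $r^{(k)}=b-Az^{(k)}$ satisfy*

$$\|r^{(k)}\|_{T^{-1}}\le\sigma^k\|b\|_{T^{-1}},\qquad \big\|z-z^{(k)}-\tfrac12T^{-1}r^{(k)}\big\|_T\le\tfrac12\sigma^k\|b\|_{T^{-1}}.$$

**Proof.** After a congruence with $T^{-1/2}$ we may assume $T=I$. Then $C=(\alpha P+I)^{-1}(\alpha P-I)$ has norm at most $\sigma$, and $\|Ae\|=\|\bar Ae\|$ for all $e\in\mathbb C^n$. The equation $\mathcal Pe=r$ for the correction $e$ reads

$$Ae+C\operatorname{Re}(\bar Ae)=(1-\sigma^2)r.$$

Hence $\|(1-\sigma^2)r-Ae\|^2\le\sigma^2\|Ae\|^2$. Expanding and dividing by $1-\sigma^2$ gives $\|r-Ae\|^2\le\sigma^2\|r\|^2$, which proves the first bound. The second follows from $2(z-z^{(k)})-r^{(k)}=\bar A(z-z^{(k)})$. □

**Algorithm 2.1.** Given the residual $r_1+\mathbf ir_2$, the correction $e_1+\mathbf ie_2$ is obtained as follows:

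(i) compute $t=\frac{1-\sigma^2}2\left(T^{-1}+\frac1\alpha P^{-1}\right)r_1$;

(ii) solve $\left(T+\frac1\alpha WP^{-1}W\right)e_2=(1-\sigma^2)r_2-Wt$;

(iii) compute $e_1=t+\frac1\alpha P^{-1}We_2$.

The next residual is $(r_1-Te_1+We_2)+\mathbf i\sigma^2r_2$. Thus $W$ enters each step through two products and one SPD solve.

## 3. Theoretical analysis of methods with real inner solves

A *real method* is a deterministic algorithm that knows $T$ and $b$, computes with known data free of charge, and learns about $W$ only through *calls*. A call is a product $Wv$ or a solve $M(W)u_0=v$, with $v\in\mathbb R^n$. The *inner matrix* $M(W)$ is a matrix $C$ plus finitely many terms

$$C_0WB_1W\cdots B_{r-1}WC_1\qquad(r\ge1),\tag{3.1}$$

where all coefficients are real $n\times n$ matrices chosen by the method. A solve returns the exact solution, or reports that $M(W)$ is singular. The calls and the output $\hat z$ may depend on the earlier answers in any way. We put

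$$\mathrm{RES}=\sup_W\frac{\|b-A\hat z\|_{T^{-1}}}{\|b\|_{T^{-1}}},\qquad \mathrm{ERR}=\sup_W\frac{\|z-\hat z\|_T}{\|b\|_{T^{-1}}},$$

where $W$ ranges over all symmetric indefinite matrices.

Evaluating $M(W)u_0$ takes some number $m$ of products $w_i=Wu_i$, with

$$u_i=F_iu_0+\sum_{j<i}B_{ij}w_j\quad(1\le i\le m),\qquad M(W)u_0=\ell:=Cu_0+\sum_jF_j'w_j.\tag{3.2}$$

A product $Wv$ is included as the case $m=1$, $u_1=\ell=u_0$. A *tuple* is any $\xi=(u_0,w_1,\dots,w_m)\in(\mathbb R^n)^{m+1}$, with $u_i$ and $\ell$ defined by (3.2). The tuple *of* $W$ is the one with $\ell=v$ and $w_i=Wu_i$ for all $i$. A *triangular change* replaces each pair $(u_i,w_i)$ by a real combination of the pairs with indices at most $i$, in an invertible way. It preserves the form (3.2).

We construct $W$ while the method runs. A *state* consists of a subspace $K\subset\mathbb R^n$ and a nonempty set $\mathcal W$. This set contains all symmetric matrices that take prescribed values on $K$ and make finitely many prescribed inner matrices nonsingular. It is open and dense in the affine space defined by the values on $K$. Let $\Pi$ be the orthogonal projector of $\mathbb C^n$ whose kernel is spanned by $T^{-1/2}AK$, and put

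$$n'=n-\dim K,\qquad\tilde b=\Pi T^{-1/2}b,\qquad\Delta=\|\tilde b\|.$$

Then $\Delta$ is the smallest $T^{-1}$-norm of a residual over the complex span of $K$.

We report a singular inner matrix only if it is singular throughout $\mathcal W$, and then keep the state. Otherwise we add it to the prescribed list, choose $W\in\mathcal W$, and fix $W$ on $K+\operatorname{span}\{u_1,\dots,u_m\}$, using its tuple. All matrices of the new state give the same answer. We say that the call *has factor* $\rho$ if, for each $\rho'<\rho$, it can be answered so that the new value $\Delta'$ is at least $\rho'\Delta$.

Fix a call whose inner matrix has been added to the list. Choose $W_0\in\mathcal W$, with tuple $\xi^0$, so that $K_1=K+\operatorname{span}\{u_1^0,\dots,u_m^0\}$ has the largest possible dimension. After a triangular change there is an index set $J$ such that the $u_i^0$ with $i\in J$ are independent modulo $K$, and $u_i^0\in K$ for $i\notin J$. Put $p=|J|$.

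The *defects* of a tuple are $\delta_i=w_i-W_0u_i$. The tuple is *compatible* if all its defects are orthogonal to $K$. We define

$$\phi(u,w)=T^{1/2}u+\mathbf iT^{-1/2}w,\qquad y_i=\Pi\phi(u_i,w_i),\qquad Y=Y(\xi)=[y_i]_{i\in J},$$

$$\mathcal N=\{\xi:\ \ell=0,\ u_i=w_i=0\text{ for }i\notin J\},\qquad\mathcal X=\xi^0+\{\xi\in\mathcal N:\ \xi\text{ is compatible}\}.$$

Here and below $i$ ranges over $1,\dots,m$.

**Lemma 3.1.** *The following statements hold.*

(i) *The map $\xi\mapsto(\ell,\delta_1,\dots,\delta_m)$ is a linear bijection.*

(ii) $pn-m\dim K_1\le\dim\mathcal N\le pn$.

(iii) *For compatible tuples, $\operatorname{Im}y_i^*y_j=u_i^\top\delta_j-\delta_i^\top u_j$. The vectors $(I-\Pi)\phi(u_i,w_i)$ have real inner products. For real $t$, the vector $Yt$ determines $\sum_{i\in J}t_i\delta_i$.*

(iv) *There is a polynomial $\pi$ on $\mathcal X$ with $\pi(\xi^0)\ne0$ such that every $\xi\in\mathcal X$ with $Y^*Y$ real and $\pi(\xi)\neq0$ is the tuple of some $W\in\mathcal W$. Choosing this $W$ gives $\Delta'=\min_{c\in\mathbb C^p}\|\tilde b-Yc\|$.*

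**Proof.** (i) The vector $u_0$ and the defects determine the $w_i$ recursively. Moreover, $\ell$ equals $M(W_0)u_0$ plus a linear function of the defects, and $M(W_0)$ is nonsingular.

(ii) By (i), the tuples with $\ell=0$ and $\delta_i=0$ for $i\notin J$ form a space of dimension $pn$. It contains $\mathcal N$. Take $\xi$ in this space with all $\delta_i\perp K_1$. There is a symmetric $E$ with $EK=0$ and $Eu_i^0=\delta_i$ for all $i$. For small $t$ we have $W_0+tE\in\mathcal W$, and by (i) the derivative of its tuple at $t=0$ is $\xi$.

If $u_i(\xi)\notin K_1$ for some $i\notin J$, then $W_0+tE$ would give a space of larger dimension than $K_1$ for small $t\ne0$. Hence $u_i(\xi)\in K_1$ for $i\notin J$. Requiring these vectors to vanish imposes at most $(m-p)\dim K_1$ further conditions and puts $\xi$ in $\mathcal N$.

(iii) We have $\operatorname{Im}\phi(u,w)^*\phi(u',w')=u^\top w'-w^\top u'$. The kernel of $\Pi$ is spanned by the vectors $\phi(a,W_0a)$ with $a\in K$. Their inner products with each other and with the $\phi(u_i,w_i)$ are therefore real. It follows that $y_i=\phi(u_i-a_i,w_i-W_0a_i)$ for some $a_i\in K$, which gives all three claims.

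(iv) Let the columns of $U$ be a basis of $K$ followed by the $u_i$, $i\in J$. Let the corresponding columns of $E$ be zeros followed by the $\delta_i$. With $U^+=(U^\top U)^{-1}U^\top$, put

$$W(\xi)=W_0+EU^++(EU^+)^\top-(U^+)^\top U^\top EU^+.$$

This is a rational function of $\xi$, and $W(\xi^0)=W_0$. If $Y^*Y$ is real, then $U^\top E$ is symmetric by (iii). In that case $W(\xi)$ is symmetric and $W(\xi)U=W_0U+E$. For $i\notin J$ the pair $(u_i,w_i)$ is that of $\xi^0$, so $W(\xi)u_i=w_i$ for all $i$. Take for $\pi$ the product of the determinants of the prescribed inner matrices at $W(\xi)$, multiplied by a sufficiently high power of $\det U^\top U$. The formula for $\Delta'$ follows from $\phi(u_i,Wu_i)=T^{-1/2}Au_i$. □

The next lemma passes from single calls to a whole run.

**Lemma 3.2.** *Let $n\ge4$ and let a real method make at most $k$ calls. Suppose that, in every run starting from a state with $\dim K=2$, its calls and any two further products have factors whose product is at least $\rho>0$. Then $\mathrm{RES}\ge\rho$ and $\mathrm{ERR}\ge\rho/2$.*

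**Proof.** Choose nonzero real vectors $a_+,a_-$ orthogonal to $f$ and $g$, with $a_+^\top Ta_-=0$, and prescribe $Wa_\pm=\pm Ta_\pm$. Every matrix of this state is indefinite, and $\Delta=\|b\|_{T^{-1}}$.

Fix $0<\gamma<1$. Answer the calls, and then the products with $\operatorname{Re}\hat z$ and $\operatorname{Im}\hat z$, so that finally $\Delta\ge\gamma\rho\|b\|_{T^{-1}}$. Every $W$ of the final state produces this run, and $\hat z$ lies in the complex span of $K$. Hence its residual is at least $\Delta$.

For the error, write $T^{-1/2}(b-Az_0)=\tilde b$ with $z_0$ in the complex span of $K$. For $|\zeta|=1$ write $\zeta\tilde b=\phi(u,w)$. Since $\tilde b\perp\ker\Pi$, we have $a^\top w=(Wa)^\top u$ for $a\in K$. If $u\notin K$, there is thus a symmetric $W$ with the prescribed values on $K$ and with $Wu=w$. Its solution satisfies

$$T^{1/2}(z-z_0)=\tfrac12\Big(\tilde b+\bar\zeta^2\,\overline{\tilde b}\Big).$$

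If $u\in K$ for two values of $\zeta$ with nonreal ratio, then $\tilde b=T^{1/2}a$ with $a$ in the complex span of $K$. Orthogonality then gives $a^*Aa=0$, so $\tilde b=0$, which is false. We can therefore use both $\zeta$ and $\mathbf i\zeta$ for some $\zeta$. The two solutions have distance $\Delta$ in the $T$-norm, so one of them is at least $\Delta/2$ from $\hat z$. The density of $\mathcal W$ and the limit $\gamma\to1$ finish the proof. □

We now describe the admissible coefficients. Let $T_0\in\mathbb R^{s\times s}$ be SPD, and let $\{0\}=\mathcal S_0\subset\mathcal S_1\subset\dots\subset\mathcal S_D$ be linear spaces of real $s\times s$ matrices. Assume that $0<\sigma<1$ and

$$\big\|I-T_0^{1/2}BT_0^{1/2}\big\|\ge\frac{2\sigma^j}{1+\sigma^{2j}}\qquad\text{for all }B\in\mathcal S_j,\quad0\le j\le D.\tag{3.3}$$

This limits how well $\mathcal S_j$ can approximate $T_0^{-1}$. The *index* of a real quadratic form is the largest dimension of a subspace on which it is negative definite.

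**Lemma 3.3.** *Assume (3.3). Let $0\le d_1\le\dots\le d_m\le d\le D$ be integers and let $B_{ij}\in\mathcal S_{d_i-d_j}$ for $j<i$. For $w\in(\mathbb R^s)^m$ put*

$$u_i=\sum_{j<i}B_{ij}w_j,\qquad y_i=T_0^{1/2}u_i+\mathbf iT_0^{-1/2}w_i,\qquad Y=[y_1,\dots,y_m].$$

*Let $H=\mathbf i\Omega$ with $\Omega\in\mathbb R^{m\times m}$ skew-symmetric, and let $c=Hh$ with $h\in\mathbb C^m$. If*

$$q(w)=\operatorname{tr}(YHY^*)-\|Yc\|^2$$

*has index at most $s$, then $\theta=1-h^*Hh$ satisfies $0<\theta\le\sigma^{-2d}$.*

**Proof.** We have

$$\operatorname{tr}(YHY^*)=\sum_{i,j}\Omega_{ij}\operatorname{Im}y_i^*y_j=2\sum_{i,j}\Omega_{ij}u_i^\top w_j.$$

A triangular change $Y\mapsto YR$ replaces $H,c,h$ by $R^{-1}HR^{-\top},R^{-1}c,R^\top h$. It preserves $q$ and $\theta$. It also preserves the condition on the $B_{ij}$, since the new $B_{ij}$ is a combination of old $B_{i'j'}$ with $j\le j'<i'\le i$. We use induction on $m$. For $m\le1$ we have $\theta=1$.

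*Case 1: $c_m=0$.* If the last column of $H$ vanishes, delete the index $m$. Otherwise let $j$ be the largest index with $\Omega_{jm}\ne0$. Take $\sum_l\Omega_{lm}y_l$ as the new $y_j$, and then absorb all other terms containing $y_j$ into a new $y_m$. These triangular changes keep $c_m=0$ and give

$$\operatorname{tr}(YHY^*)=\operatorname{tr}(Y'H'Y'^*)+2\operatorname{Im}y_j^*y_m,$$

where a prime denotes deletion of the indices $j$ and $m$. From $c_m=0$ we get $h_j=0$. Thus $c'=H'h'$ and $\theta=1-h'^*H'h'$.

Let $q'$ be the form for the reduced data. On $w_j=0$ we have $y_j=T_0^{1/2}u_j$, and so

$$q=q'(w')+u_j^\top\big(2w_m-t(w')\big)$$

with a real linear map $t$. Choosing $w_m=t(w')/2$ shows that $q'$ is a restriction of $q$. Its index is at most $s$, and the induction hypothesis applies.

*Case 2: $c_m\ne0$.* Multiplying $c$ and $h$ by a phase and making a triangular change, we arrange $c_m=1$ and $c_{m-1}=\mathbf i\lambda$ with $\lambda$ real. Put

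$$j=d_m-d_{m-1},\qquad\omega=\Omega_{m,m-1},\qquad\tilde B=T_0^{1/2}B_{m,m-1}T_0^{1/2}.$$

For $w_1=\dots=w_{m-2}=0$ and $w_{m-1}=T_0^{1/2}e$,

$$q=2\omega e^\top\tilde Be-\|(\tilde B-\lambda I)e\|^2-\|T_0^{-1/2}w_m\|^2.$$

The last term already has index $s$. The part depending on $e$ must therefore be nonnegative, which means

$$\|\tilde B-(\lambda+\omega)I\|^2\le(\lambda+\omega)^2-\lambda^2.\tag{3.4}$$

If $\lambda+\omega=0$, then $\lambda=0$ and $B_{m,m-1}=0$. We may then raise $d_{m-1}$ to $d_m$, exchange the last two indices, and apply Case 1.

Otherwise put $\eta=\lambda/(\lambda+\omega)$. From (3.3) and (3.4) we get $|\eta|\le(1-\sigma^{2j})/(1+\sigma^{2j})$. In particular $\omega\ne0$, so the trailing $2\times2$ block $H_2$ of $H$ is nonsingular. With $c_{(2)}=(\mathbf i\lambda,1)^\top$,

$$\theta_2:=1-c_{(2)}^*H_2^{-1}c_{(2)}=1+\frac{2\lambda}\omega=\frac{1+\eta}{1-\eta}\in[\sigma^{2j},\sigma^{-2j}].\tag{3.5}$$

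Adding real combinations of the first $m-2$ columns of $Y$ to the last two, we make $H=H_1\oplus H_2$. This changes neither $H_2$ nor $c_{(2)}$. Partition $Y$, $c$ and $h$ accordingly. The matrix $G_2=H_2-c_{(2)}c_{(2)}^*$ has determinant $-\omega^2\theta_2<0$. Completing the square gives

$$q=q_1+\operatorname{tr}(ZG_2Z^*),\qquad q_1=\operatorname{tr}(Y_1H_1Y_1^*)-\theta_2^{-1}\|Y_1c_{(1)}\|^2,$$

where $Z=Y_2-Y_1c_{(1)}c_{(2)}^*G_2^{-1}$.

We claim that $q_1$ has index at most $s$. Suppose it is negative definite on a space of dimension $s+1$. Adjoining $w_{m-1}$ and $w_m$ gives a space of dimension $3s+1$. Impose the $2s$ real conditions $Za=0$, where $a$ is an eigenvector for the positive eigenvalue of $G_2$. On the remaining space both terms of $q$ are nonpositive. They vanish together only if $Y_1=0$ and $Z=0$, that is, only if $w=0$. So $q$ has index at least $s+1$, a contradiction.

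Apply the induction hypothesis to $H_1$ and $h_{(1)}/\sqrt{\theta_2}$, with $d-j$ in place of $d$. The number $\theta_1=1-h_{(1)}^*H_1h_{(1)}/\theta_2$ lies in $(0,\sigma^{-2(d-j)}]$. Since $\theta=\theta_1\theta_2$, the result follows from (3.5). □

Let $T=I_N\otimes T_0$. An inner matrix has *weight at most* $d$ if all its coefficients have the form $I_N\otimes(\cdot)$ and, in each term (3.1), $B_l\in I_N\otimes\mathcal S_{j_l}$ with $j_l\ge1$ and $\sum_lj_l\le d$. The blocks of $C$, $C_0$ and $C_1$ are arbitrary. Products have weight zero.

**Theorem 3.1.** *Assume (3.3) and let $T=I_N\otimes T_0$. Let a real method make at most $k$ calls, each with at most $m\ge1$ occurrences of $W$ and weight at most $D$, and let the weights in every run sum to at most $L$. If $N\ge m(4s+m)(k+6)$, then for every $b\ne0$,*

$$\mathrm{RES}\ge\sigma^L,\qquad\mathrm{ERR}\ge\tfrac12\sigma^L.$$

**Proof.** By Lemma 3.2, it suffices to show that a call of weight $d$ has factor $\sigma^d$ whenever $\dim K\le2+m(k+1)$. We may assume $\Delta>0$ and $p\ge1$.

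Give each occurrence of $W$ the sum $d_i$ of the numbers $j_l$ to its right in its term, and order the occurrences by $d_i$. Then $B_{ij}\in I_N\otimes\mathcal S_{d_i-d_j}$ in (3.2), and this remains true after a triangular change. We identify $\mathbb R^n$ with the $s\times N$ matrices, so that all coefficients act from the left.

The equations of $\mathcal N$ act on each of the $N$ columns separately. Hence $\mathcal N=\mathcal N_0^N$, where $\mathcal N_0$ is the solution space for one column. Since $m\dim K_1<N$, Lemma 3.1(ii) forces

$$\dim\mathcal N_0=ps.\tag{3.6}$$

By Lemma 3.1(i), the defects $\delta_i$, $i\in J$, therefore take all values in $(K^\perp)^p$ on $\mathcal X$.

*Step 1: convexity.* Put $\Gamma(\xi)=[\tilde b,Y]^*[\tilde b,Y]$. Given $\xi,\xi'\in\mathcal X$, let $\mathcal R\subset\mathbb R^N$ be spanned by the rows of $f$, $g$, the components of $\xi$ and $\xi'$, and the elements of $K$ and $W_0K$. Then

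$$\dim\mathcal R\le2s(\dim K+m+2)\le N/2.$$

Choose an orthogonal $Q$ with $\mathcal RQ\perp\mathcal R$, and put $\zeta=(\xi-\xi')Q$. This tuple belongs to $\mathcal N$ and is compatible. The columns of $Y(\zeta)$ are orthogonal to $\tilde b$ and to those of $Y(\xi)$ and $Y(\xi')$. Their Gram matrix is that of the unprojected vectors $\phi(u_i,w_i)$ of $\xi-\xi'$. By Lemma 3.1(iii), it exceeds the Gram matrix of $Y(\xi-\xi')$ by a real positive semidefinite matrix. Consequently

$$\xi_t=\cos^2t\;\xi+\sin^2t\;\xi'+\sin t\cos t\;\zeta\in\mathcal X$$

satisfies

$$\Gamma(\xi_t)=\cos^2t\;\Gamma(\xi)+\sin^2t\;\Gamma(\xi')+S_t,\qquad S_t\text{ real},\quad S_t\succeq0.\tag{3.7}$$

It follows that the set

$$\mathcal C=\{(\Gamma(\xi)-S,\ \operatorname{Im}Y^*Y):\ \xi\in\mathcal X,\ S=S^*\succeq0\}$$

is convex.

Let $0<\rho<\sigma^d$. We shall prove that $\mathcal C$ contains the point $(\operatorname{diag}(\rho^2\Delta^2,0,\dots,0),0)$. This suffices for the following reason. It gives $\xi\in\mathcal X$ with $Y^*Y$ real and $\min_c\|\tilde b-Yc\|\ge\rho\Delta$. Take $\xi'=\xi^0$ in (3.7). The function $\pi(\xi_t)$ is analytic and is nonzero where $\cos t=0$, so it is nonzero for all small $t>0$. Lemma 3.1(iv) then gives $\Delta'\ge\rho\Delta\cos t$.

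*Step 2: separation.* Suppose that the point is not in $\mathcal C$. A separating hyperplane gives a Hermitian $\Lambda\succeq0$ and $H=\mathbf i\Omega$ with $\Omega$ real skew-symmetric, not both zero, such that

$$\operatorname{tr}(\Lambda\Gamma(\xi))-\operatorname{tr}(YHY^*)\le\Lambda_{11}\rho^2\Delta^2\qquad(\xi\in\mathcal X).$$

Assume that $\Lambda_{11}=0$. At $\xi^0$ the matrix $Y^*Y$ is real and positive definite, so $\Lambda=0$. Then $\operatorname{tr}(YHY^*)=2\sum\Omega_{ij}u_i^\top\delta_j$ has a minimum at $\xi^0$. Its derivative $2\sum\Omega_{ij}(u_i^0)^\top\delta_j$ thus vanishes for all $\delta_j\perp K$. The $u_i^0$ with $i\in J$ are independent modulo $K$, so $\Omega=0$, a contradiction.

We may therefore take $\Lambda_{11}=1$. Write the first column of $\Lambda$ as $\binom1{-c}$. Then $\Lambda\succeq\binom1{-c}\binom1{-c}^*$, and hence

$$\Phi(Y):=\|\tilde b-Yc\|^2-\operatorname{tr}(YHY^*)\le\rho^2\Delta^2\qquad(\xi\in\mathcal X).\tag{3.8}$$

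Put $G=H-cc^*$ and $\mathcal Z=Y(\mathcal X-\xi^0)$. Since $\Phi$ is bounded above,

$$\operatorname{tr}(ZGZ^*)\ge0\qquad(Z\in\mathcal Z).\tag{3.9}$$

Take a unit vector $e\in\mathbb R^N$ orthogonal to the rows of all elements of $K$ and $W_0K$. For $\zeta_0\in\mathcal N_0$, the tuple $\zeta_0e^\top$ is compatible, and $\Pi$ fixes its vectors $\phi(u_i,w_i)$. By (3.6), the elements of $\mathcal N_0$ with $u_0=0$ form a space of dimension at least $(p-1)s$. By (3.9), the form $q$ of Lemma 3.3, taken for the indices in $J$, is nonnegative on this space. Its index is therefore at most $s$.

*Step 3: contradiction.* Let $\operatorname{rank}H=2r$. Let $V\subset\mathbb R^p$ be spanned by the columns of $\Omega$, $\operatorname{Re}c$ and $\operatorname{Im}c$.

Suppose first that $\dim V=2r+2$. Choose $a\in\ker H$ with $c^*a=1$ and $c^\top a=0$. For $0<\varepsilon<1$ put

$$H_\varepsilon=H+\varepsilon(\bar cc^\top-cc^*),\qquad c_\varepsilon=\sqrt{1-\varepsilon}\,c,\qquad h_\varepsilon=-\varepsilon^{-1}\sqrt{1-\varepsilon}\,a.$$

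Then $c_\varepsilon=H_\varepsilon h_\varepsilon$ and $H_\varepsilon-c_\varepsilon c_\varepsilon^*\succeq G$, so Lemma 3.3 applies. But $1-h_\varepsilon^*H_\varepsilon h_\varepsilon=1/\varepsilon$, which violates its conclusion for small $\varepsilon$.

If $\dim V=2r+1$, then $c\notin\operatorname{range}H$ and $\operatorname{rank}G=2r+1$. If $\dim V=2r$, then $c=Hh$ for some $h$. In this case Lemma 3.3 gives $0<\theta\le\sigma^{-2d}$ for $\theta=1-h^*Hh$, and $\theta\ne0$ implies $\operatorname{rank}G=2r$. In both cases the range of $G$ is the complex span of $V$.

Split $G=G_+G_+^*-G_-G_-^*$ according to the signs of its eigenvalues. Since $G\preceq H$, the matrix $G_+$ has at most $r$ columns. By (3.9), if $Z\in\mathcal Z$ and $ZG_+=0$, then $ZG_-=0$, and so $ZV=0$. The defects are arbitrary in $K^\perp$, so Lemma 3.1(iii) shows that the real linear map $Z\mapsto ZG_+$ has rank at least $n'\dim V$. Its target consists of matrices with columns in $\operatorname{range}\Pi$ and has real dimension at most $2rn'$. Hence $\dim V=2r$, and the map is onto.

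Put $Y_*=-\tilde bh^*/\theta$. Using $Gh=\theta c$, we find

$$\Phi(Y)=\Delta^2/\theta-\operatorname{tr}\big((Y-Y_*)G(Y-Y_*)^*\big).$$

By surjectivity, some $\xi\in\mathcal X$ has $(Y-Y_*)G_+=0$. For this tuple $\Phi(Y)\ge\Delta^2/\theta\ge\sigma^{2d}\Delta^2$, which contradicts (3.8). □

Theorem 3.1 is sharp whenever the spaces $\mathcal S_j$ are closed under transposition and $\sigma$ is the largest number in $(0,1)$ satisfying (3.3). Indeed, equality then holds in (3.3) for some $j\ge1$ and some symmetric $B\in\mathcal S_j$. This $B$ is SPD, and Method 2.1 with $P^{-1}=I_N\otimes B$ gains the factor $\sigma^j$ per solve of weight $j$. For polynomials we obtain the main result.

**Theorem 3.2.** *Let $\kappa>1$, and let $D\ge2$, $L\ge0$ and $k\ge3L$ be integers. Consider the real methods with at most $k$ calls whose inner matrices are real noncommutative polynomials in $W$ and $T$, of degrees $1\le D_j\le D$ with $\sum_j(D_j-1)\le L$. There is a diagonal SPD matrix $T$ of condition number $\kappa$ and order $C_D(k+6)$, where $C_D$ depends only on $D$, such that for every $b\ne0$,*

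$$\min\mathrm{RES}=\sigma(\kappa)^L,\qquad\min\mathrm{ERR}=\tfrac12\sigma(\kappa)^L,$$

*the minima being taken over these methods. For every other $T$ of condition number at most $\kappa$, values at most this large are achieved.*

**Proof.** Let $\mathcal S_j$ consist of the real polynomials in $T_0$ of degree less than $j$. Let $T_0$ be diagonal, with the extremal points of the Chebyshev polynomials of degrees $1,\dots,D-1$ on $[1,\kappa]$ as its entries. A polynomial of degree at most $j$ with value $1$ at $0$ has modulus at least $2\sigma^j/(1+\sigma^{2j})$, where $\sigma=\sigma(\kappa)$, at one of the $j+1$ extremal points of degree $j$. This classical inequality gives (3.3) for $j\le D-1$.

The monomial $T^{a_0}WT^{a_1}\cdots WT^{a_r}$ with $r\ge1$ has weight at most $\sum_{0<l<r}(a_l+1)$, which is less than its degree. The number of occurrences of $W$ in an inner matrix is bounded in terms of $D$. Theorem 3.1 now gives the lower bounds. The upper bounds follow from $L$ steps of Method 2.1 with $P=I$, using the two outputs in Theorem 2.1. □

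For $D=2$ we may take $s=2$ and $m=5$, so $n=130(k+6)$ is enough. Since the pair $(T,I)$ is an admissible instance, the same values hold for polynomials in $W,T,P,P^{-1}$ in the worst case over all pairs $(T,P)$ with $\mu_{\max}/\mu_{\min}\le\kappa$. Here only the factors $W$ and $T$ count towards the degree.

## 4. The choice of the preconditioning matrix

For quadratic inner matrices, the repeated block structure of $T$ is not needed. Let $T$ be any SPD matrix and let $\mathcal F$ be any nonempty family of SPD matrices. We allow products with $W$ and solves with

$$C+C_0WC_1\qquad\text{or}\qquad C+C_0W+WC_1+WP^{-1}W,\quad P\in\mathcal F.\tag{4.1}$$

The real matrices $C,C_0,C_1$ are arbitrary. They and $P$ may change at every call. For $0<\varepsilon<1$, let $k(\varepsilon)$ be the least number of calls with which such a real method achieves $\mathrm{RES}\le\varepsilon$.

Numbering eigenvalues in increasing order, put

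$$\kappa_l=\inf_{P\in\mathcal F}\frac{\lambda_{n-l+1}(P^{-1}T)}{\lambda_l(P^{-1}T)}\quad(l\le n/2),\qquad\kappa_l=1\quad(l>n/2),$$

$$k_*(\varepsilon)=\min_{l\ge1}\left\{l+\frac{\log\varepsilon}{\log\sigma(\kappa_l)}\right\}.$$

The quotient is read as zero when $\kappa_l=1$.

**Theorem 4.1.** *For every $T$, $\mathcal F$, $b\ne0$ and $0<\varepsilon<1$,*

$$\frac{k_*(\varepsilon)-18}{17}\le k(\varepsilon)\le4k_*(\varepsilon).$$

**Proof.** For the upper bound, take a minimizing $l$ and a nearly optimal $P$. A symmetric correction of $P^{-1}$ of rank at most $2l-2$ moves all eigenvalues of $P^{-1}T$ into $[\lambda_l,\lambda_{n-l+1}]$, or to one point if $l>n/2$. The inner matrix of Method 2.1 changes by a term of at most the same rank. After $2l-2$ products and $2l-2$ solves, the Sherman–Morrison–Woodbury formula reduces each corrected solve to one solve of type (4.1). By Theorem 2.1, at most $1+\log\varepsilon/\log\sigma(\kappa_l)$ steps of three calls each are needed. The total is at most $4k_*(\varepsilon)$.

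For the lower bound, let a method use at most $k$ calls and put $l=16k+18$. It suffices to prove $\mathrm{RES}\ge\sigma(\kappa_l)^k$ when $\kappa_l>1$. In that case $n\ge2l$. We show that quadratic calls have factor $\sigma(\kappa_l)$ and that all other calls have factor $1$, and then apply Lemma 3.2.

Every call has the form (3.2) with $m\le2$. For a quadratic call we take

$$u_1=u_0,\qquad u_2=C_1u_0+P^{-1}w_1,\qquad\ell=Cu_0+C_0w_1+w_2.$$

Thus $\dim K_1\le2k+4$ throughout, and $\dim K\le2k$ before each quadratic call.

If $p=0$, then $\Delta$ is unchanged. Let $p=1$ and $J=\{i\}$. Since $n>2\dim K_1+2\dim K+2$, Lemma 3.1(ii) gives a nonzero $\zeta\in\mathcal N$ with $\phi(u_i,w_i)$ orthogonal to $\ker\Pi$ and to $\tilde b$. It is compatible, and $Y(\zeta)\ne0$ by Lemma 3.1(i). Applying Lemma 3.1(iv) to $\xi^0+t\zeta$ and letting $t\to\infty$ gives the factor $1$.

Now let $p=2$, so that the call is quadratic. Put $\tilde B=T^{1/2}P^{-1}T^{1/2}$. Scale the inner system so that $\lambda_l(\tilde B)=1/a$ and $\lambda_{n-l+1}(\tilde B)=a$. Then $a^2\ge\kappa_l$. Put $\eta=2/(a+a^{-1})$.

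We use the following fact twice. If a quadratic form has $j$ eigenvalues at most $\tau$ and $j$ other eigenvalues at least $\tau$, then it equals $\tau\|e\|^2$ on a $j$-dimensional subspace of the span of their eigenvectors. This follows by combining the eigenvectors in pairs.

On the span of the $l$ lowest and $l$ highest eigenvectors of $\tilde B$ we have $(\tilde B-aI)(\tilde B-a^{-1}I)\succeq0$. So there is an $l$-dimensional space $E$ on which

$$e^\top\tilde Be=\eta\|e\|^2,\qquad\|\tilde Be\|\ge\|e\|.$$

For $e\in E$, let $\zeta(e)\in\mathcal N$ be the tuple with $u_0=0$, $w_1=T^{1/2}e$ and $w_2=-C_0w_1$. Its unprojected vectors are $\mathbf ie$ and $\tilde Be+\mathbf iRe$, where $R=-T^{-1/2}C_0T^{1/2}$. On a subspace $E'\subset E$ of dimension $l/2$ we have $e^\top Re=\tau\|e\|^2$ for some $\tau$. Make the triangular change $y_2\mapsto y_2-\tau y_1$. For unit $e\in E'$, the unprojected vectors then have the Gram matrix

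$$\begin{bmatrix}1&-\mathbf i\eta\\\mathbf i\eta&\beta\end{bmatrix},\qquad\beta=\beta(e)\ge1.$$

The linear span $\widehat{\mathcal X}$ of $\mathcal X$ has dimension $2n'+1$. Hence it contains a nonzero $\xi$ with $y_2=\mathbf iy_1$. Here $y_1\ne0$: otherwise the defects would vanish and $\xi$ would be a nonzero multiple of $\xi^0$, whereas $Y(\xi^0)\ne0$. Scale $\xi$ so that $\|y_1\|^2=\eta$.

Since $l/2>4(\dim K+2)$, there is a unit $e\in E'$ for which both unprojected vectors of $\zeta=\zeta(e)$ are orthogonal to $\ker\Pi$, $\tilde b$ and $y_1$. Then $\zeta\in\widehat{\mathcal X}$. For $Y=Y(\xi+\zeta)$ we get

$$Y^*Y=\operatorname{diag}(1+\eta,\beta+\eta),\qquad\|Y^*\tilde b\|^2\le2\eta\Delta^2,$$

and therefore

$$\min_c\|\tilde b-Yc\|^2\ge\frac{1-\eta}{1+\eta}\Delta^2=\sigma(a^2)^2\Delta^2\ge\sigma(\kappa_l)^2\Delta^2.\tag{4.2}$$

It remains to approximate this column space by one that comes from a matrix in $\mathcal W$. The quadratic form $\psi=\operatorname{Im}y_1^*y_2$ on $\widehat{\mathcal X}$ is negative definite on the compatible tuples $\zeta(e)$, $e\in E$. Its rank is thus at least $l-2\dim K\ge3$, so it is irreducible. Since $\psi(\xi+t\zeta)=\eta(1-t^2)$, its zeros near $\xi+\zeta$ form a smooth hypersurface.

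Write $\ell=\vartheta v$ on $\widehat{\mathcal X}$, and let $\hat\pi$ be $\vartheta$ times the homogenization of $\pi$. At $\xi^0$ we have $\psi=0$ and $\hat\pi\ne0$. The two polynomials are therefore coprime, and their common zeros have codimension at least two. So points with $\psi=0$ and $\hat\pi\ne0$ accumulate at $\xi+\zeta$. After division by $\vartheta$ they satisfy the conditions of Lemma 3.1(iv). The left side of (4.2) is invariant under scaling and continuous at $\xi+\zeta$, because $Y$ has full rank. This gives the factor $\sigma(\kappa_l)$. □

**Example 4.1.** Let $T$ be the five-point Dirichlet matrix with diagonal $4$ on a square grid of $n\ge4$ points, plus $\tau h^2I$. Here $h=1/(\sqrt n+1)$ and $\tau\ge0$ is fixed. Up to scaling, this is the imaginary part of the model problem in [5, 15]. Let $\mathcal F$ consist of all SPD matrices $P$ such that $P^{-1}$ has at most $\nu$ nonzeros per row, in any pattern. Then

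$$c_1\left(\frac n{\nu^2\log n}\right)^{1/3}-2\le k(1/2)\le c_2n^{1/3},\tag{4.3}$$

where the positive constants depend only on $\tau$.

**Proof.** The eigenvalue $\lambda_j(T)$ lies between two constant multiples of $j/n$, and the normalized sine eigenvectors have entries of modulus at most $2h$. Hence $\chi=\max_i(T^{-1})_{ii}=O(\log n)$. The choice $P=I$ gives $\kappa_l=O(n/l)$, and $l=\lceil n^{1/3}\rceil$ gives the upper bound.

For the lower bound we show that $\kappa_l\ge cn/(\nu^2l\log n)$. This is trivial unless $(2\nu+1)l\le n$, which we assume. Scale $B=P^{-1}$ so that $\lambda_{n-l+1}(BT)=1$. Then $B-T^{-1}$ has fewer than $l$ positive eigenvalues.

Fewer than $2\nu l$ indices can have $B_{ii}>2\chi$. Otherwise a greedy choice gives $2l$ such indices on which $B$ is diagonal. The corresponding principal submatrix of $T^{-1}$ has trace at most $2l\chi$, so at least $l$ of its eigenvalues are at most $2\chi$. Then $B-T^{-1}$ would be positive definite on a space of dimension $l$.

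Among the remaining indices $|B_{ij}|\le2\chi$, so $x^\top Bx\le2\chi\nu\|x\|^2$ for vectors supported on them. The span of the lowest $(2\nu+1)l$ eigenvectors of $T$ contains an $l$-dimensional space of such vectors. By the Courant–Fischer theorem,

$$\lambda_l(BT)\le2\chi\nu\,\lambda_{(2\nu+1)l}(T)=O\!\left(\frac{\nu^2l\log n}n\right).$$

This proves the bound on $\kappa_l$. Finally, $\log(1/\sigma(\kappa))\le2/(\sqrt\kappa-1)$, so $k_*(1/2)$ is at least a constant times $\min_l(l+\sqrt{\kappa_l})$. Theorem 4.1 gives (4.3). □

**Example 4.2.** Theorem 3.1(ii) of [5] states that the nonunit eigenvalues of $\mathcal P_{MNB}^{-1}\mathcal A$ lie in $(0,1)$. A real spectrum would suggest a gain from Chebyshev acceleration, but the statement can fail when $W$ and $T$ do not commute. Take $\alpha=1$, $P=I$, $T=\operatorname{diag}(2,\frac12)$ and $W=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. The nonunit eigenvalues are those of

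$$(I+T)^{-1}\left[T-W(T+W^2)^{-1}W(T-I)\right]=\frac1{60}\begin{bmatrix}26&1\\-4&26\end{bmatrix},$$

namely $(13\pm\mathbf i)/30$. The convergence theorem of [5] is not affected.

## 5. Concluding remarks

For deterministic methods with real polynomial inner matrices, the factor $\sigma(\kappa)$ per quadratic solve is optimal in the worst case for large $n$. A solve of degree $D$ is worth at most $D-1$ quadratic solves. In this model the indefinite problem therefore has no counterpart, of bounded degree, to the parameter-independent methods for the definite problem. For the inner matrices (4.1), choosing $P$ reduces to approximating $T^{-1}$ up to a term of low rank, and changing $P$ or $\alpha$ between steps improves the worst-case number of calls by at most absolute constants.

The hard matrices $W$ depend on the method, and they may be dense and of large norm. Our bounds do not cover randomized methods, inner systems of order larger than $n$, or methods that use further information about $W$, such as a given splitting into definite parts [2]. Whether randomization or sparsity of $W$ allows a better rate remains open.

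## References

[1] O. Axelsson and A. Kucherov, *Real valued iterative methods for solving complex symmetric linear systems*, Numer. Linear Algebra Appl., 2000, 7, 197–218.

[2] O. Axelsson, M. Pourbagher and D. K. Salkuyeh, *Efficient iteration methods for complex systems with an indefinite matrix term*, Calcolo, 2022, 59, 15.

[3] Z. Bai, M. Benzi and F. Chen, *On preconditioned MHSS iteration methods for complex symmetric linear systems*, Numer. Algor., 2011, 56, 297–317.

[4] Z. Bai, G. H. Golub and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 2003, 24, 603–626.

[5] W. Bao and S. Miao, *A modified block preconditioner for complex symmetric indefinite linear systems*, J. Appl. Anal. Comput., 2024, 14(1), 182–196.

[6] A. Beck, *Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming*, J. Optim. Theory Appl., 2009, 142, 1–29.

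[7] Z. Dai, L.-H. Lim and K. Ye, *Complex matrix inversion via real matrix inversions*, arXiv:2208.01239.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[9] M. Makhdomi and D. K. Salkuyeh, *A variant of the block preconditioner for indefinite complex symmetric linear systems*, arXiv:2608.29985.

[10] A. Megretski and S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control, 1993, 3, 301–319.

[11] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 1992, 8, 153–175.

[12] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.

[13] Q. Shen and Q. Shi, *A variant of the HSS preconditioner for complex symmetric indefinite linear systems*, Comput. Math. Appl., 2018, 75, 850–863.

[14] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016, 29.

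[15] J. Zhang and H. Dai, *A new block preconditioner for complex symmetric indefinite linear systems*, Numer. Algor., 2017, 74, 889–903.
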